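\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[hmargin=3.5cm,vmargin=3.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Th}{Theorem}[subsection]
\newtheorem{Pro}[Th]{Proposition}
\newtheorem{Le}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\mm}{\mathfrak{m}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newenvironment{dem}[1][Proof]{\par\textbf{#1:} }{\qed\par\medskip}

\title{A short proof of Cram\'er's theorem\\
for asymptotically decoupled fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cerf and Petit proved that the empirical means of a translation invariant,
asymptotically decoupled and locally controlled field of random vectors satisfy
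a weak large deviation principle, that the pressure $p$ exists, and that, under
local convex tightness, the entropy is $s=-p^*$. We derive all three statements
from one subadditive inequality. For the last one, we construct the required
linear forms directly, by averaging the logarithmic increments of a Green
function. The proof does not use the concavity of the entropy, Varadhan's lemma
or Fenchel-Legendre inversion. In place of local convex tightness, it needs only
a separability condition on the law of one site.
\end{abstract}

\renewcommand{\abstractname}{R\'esum\'e}
\begin{abstract}
Pour un champ invariant par translation, asymptotiquement d\'ecoupl\'e et
contr\^ol\'e localement, une seule in\'egalit\'e sous-additive fournit le
principe de grandes d\'eviations faible de Cerf et Petit et l'existence de la
pression. Sous une condition de s\'eparabilit\'e, plus faible que leur
convexe-tension locale, nous en tirons l'\'egalit\'e $s=-p^*$ en moyennant les
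accroissements logarithmiques d'une fonction de Green.
\end{abstract}

\section{Introduction}

The subadditive approach to Cram\'er's theorem, due to Lanford \cite{Lan73} and to
Bahadur and Zabell \cite{BZ79}, applies to i.i.d.\ vectors in locally convex
spaces without any moment assumption (cf.\ \cite{Cer07,Pet18}). Cerf and Petit
\cite[Th\'eor\`eme 3.2.1]{CP11b} extended it to fields which are asymptotically
decoupled in the sense of Pfister \cite{Pfi02}. Like the proofs of
\cite{CP11a,Pet11a} in the independent case, their proof reaches the identity
$s=-p^*$ through the dual identity $p=(-s)^*$. It runs a block argument four
times: for the entropy, for its concavity, for the pressure, and for the pressure
truncated to a convex compact set. It also requires a compact version of
Varadhan's lemma, the removal of the truncation, and the inversion theorem for
the Fenchel-Legendre transform. The only other proof known to us is Petit's
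\cite{Pet11b}. It treats separable Fr\'echet spaces and their projective limits,
where it dispenses with local convex tightness; it is longer, and uses Mosco's
theorem in addition to concavity, Varadhan's lemma and inversion.

\medskip

The present text proves the full theorem of Cerf and Petit with one block
argument and without the dual identity. We work with one seminorm at a time, and
we allow blocks of several sizes in the same box. With a single size, the
resulting inequality yields the weak large deviation principle and the existence
of the pressure. With several sizes, it says that a weighted random walk, whose
steps are the sums of the field over blocks of random size, has a finite Green
function $h$. An invariant mean turns the increments of $\log h$ into a linear
form $\lambda$, and Jensen's inequality bounds the Laplace transform at $\lambda$
for all block sizes at once. This gives $s=-p^*$. Beyond elementary measure
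theory, the only result we quote is the analytic Hahn-Banach theorem.

\medskip

The ingredients have known sources. Blocks separated by corridors come from
\cite{Pfi02}, and the treatment of the corridors by local control from
\cite{CP11b}. A comparison with independent blocks of one size appears in
\cite{Pet11b}. Testing against concave Lipschitz functions instead of sets is
Bryc's method \cite{Bry90} (cf.\ \cite[Sections 4.4 and 6.4]{DZ98}). Green
functions are the standard source of superharmonic functions \cite{Woe00}, and
the link between positive harmonic functions and exponentials on abelian groups
goes back to Choquet and Deny \cite{CD60}. Linearizing a Lipschitz function with
an invariant mean is a device of Lindenstrauss and Pe{\l}czy\'nski (cf.\
\cite[Chapter 7]{BL00}). What is new here, as far as we know, is their
combination to identify the entropy, through a Green function which mixes all
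block sizes.

\section{Setting}

We recall the framework of \cite[Section 2]{CP11b}.

\subsection{Measurable locally convex spaces}

Consider a real vector space $X$ with a $\sigma$-algebra $\cF$ which is invariant
under translations and nonzero dilations. Let $\cC_0\subset\cF$ be a family in
which each set $C$ is the open unit ball of a seminorm $\|\cdot\|_C$. Assume that
$\cC_0$ is closed under finite intersections and nonzero dilations, and that
$\bigcap\cC_0=\{0\}$. The sets $x+C$ then form a basis of a Hausdorff locally
convex topology. If every element of the topological dual $X^*$ is measurable,
$X$ is called a \emph{measurable locally convex space} (\emph{m.l.c.s.}).

The seminorms $\|\cdot\|_C$ are measurable, and a linear form $\lambda$ belongs to
$X^*$ if and only if $|\lambda|\le\|\cdot\|_C$ for some $C\in\cC_0$. Addition is
not assumed to be $\cF^{\otimes2}$-measurable.

\subsection{Configuration space}

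Fix $d\ge1$. A \emph{box} of side $n$ is a translate of
$\Lambda(n)=\{0,\dots,n-1\}^d$. For a box $\Lambda$ and a configuration
$\sigma\in X^{\Z^d}$, put
\[
\mm_\Lambda(\sigma)=\frac1{|\Lambda|}\sum_{z\in\Lambda}\sigma(z).
\]
For finite $S\subset\Z^d$, let $\cF_S$ be generated by the maps $\mm_\Lambda$ with
$\Lambda\subset S$. By a \emph{field} we mean a family of probabilities
$\mu_\Lambda$ on $\cF_\Lambda$, indexed by the boxes, which is compatible under
restriction and invariant under the translations of $\Z^d$. The symbols $\PP$ and
$\EE$ refer to $\mu_\Lambda$ for any sufficiently large box; no infinite volume
measure is needed. The field is \emph{carried by} $D^{\Z^d}$, where $D\subset X$,
if the probability of an event of $\cF_\Lambda$ depends only on its trace on
$D^{\Z^d}$. This always holds for $D=X$.

\subsection{Asymptotic decoupling and local control}

A field is \emph{asymptotically decoupled from below} if it satisfies
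\textsf{(AD)}, and \emph{locally controlled} if it satisfies \textsf{(LC)}:

\medskip

\textsf{(AD)} there are nonnegative numbers $g(m)=o(m)$ and $c(m)=o(m^d)$ such
that, whenever $\Lambda$ is a box of side $m$ and $S$ is a finite set at
$\ell^\infty$-distance greater than $g(m)$ from $\Lambda$,
\[
\forall A\in\cF_\Lambda\quad\forall B\in\cF_S\qquad
\PP(A\cap B)\ge e^{-c(m)}\,\PP(A)\,\PP(B);
\]

\textsf{(LC)} for each $C\in\cC_0$, there are $t>0$ and $\alpha\in(0,1]$ such
that, for every box $\Lambda$ and every $z\in\Lambda$,
\[
\forall B\in\cF_{\Lambda\setminus\{z\}}\qquad
\PP\big(\{\sigma(z)\in tC\}\cap B\big)\ge\alpha\,\PP(B).
\]

\textbf{Remark:} In \cite{CP11b}, these conditions are stated at the origin, which
is equivalent by translation invariance. Local control is required there for a
class of convex sets containing $\cC_0$, so it implies \textsf{(LC)}.

\section{Cram\'er's theory for asymptotically decoupled fields}

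\subsection{Entropy and pressure}

Let $\mu_n$ be the law of $\mm_{\Lambda(n)}$. The \emph{entropy} at $x\in X$ and the
\emph{pressure} at $\lambda\in X^*$ are
\[
s(x)=\inf_{C\in\cC_0}\liminf_{n\to\infty}\frac1{n^d}\log\mu_n(x+C),
\qquad
p(\lambda)=\limsup_{n\to\infty}\frac1{n^d}\log\int e^{n^d\lambda}\,d\mu_n.
\]
The \emph{upper entropy} $\overline s$ is defined like $s$, with $\limsup$ in place
of $\liminf$. The lower bound
\[
\forall A\in\cF\qquad
\liminf_{n\to\infty}\frac1{n^d}\log\mu_n(A)\ge\sup_{\operatorname{int}A}s
\]
is immediate from the definition. A \emph{weak large deviation principle} (weak
LDP) holds if, in addition,
$\limsup n^{-d}\log\mu_n(K)\le\sup_{\overline K}s$ for all relatively compact
$K\in\cF$.

If $D$ is convex and the field is carried by $D^{\Z^d}$, then $\mm_{\Lambda(n)}$
maps $D^{\Z^d}$ into $D$, so
\begin{equation}\label{null}
\forall A\in\cF\qquad A\cap D=\emptyset\ \Longrightarrow\ \mu_n(A)=0.
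\end{equation}
Hence $\mu_n|_D(A\cap D)=\mu_n(A)$ defines a probability on $D$, which we equip
with the trace $\sigma$-algebra and the trace topology.

\subsection{Statement of the main results}

To identify the entropy, Cerf and Petit assume \emph{local convex tightness on
$D$}:

\medskip

\textsf{(LCT)} for each $\gamma>0$, there is $K(\gamma)\in\cF$, with
$K(\gamma)\cap D$ convex and relatively compact, such that
$\PP(\sigma(0)\in K(\gamma)\mid\cF_{\Lambda\setminus\{0\}})\ge1-\gamma$ for all
boxes $\Lambda\ni0$.

\medskip

We shall only use the following consequence of it (Proposition \ref{sep}):

\medskip

\textsf{(SEP)} for each $C\in\cC_0$, there is a countable set $Q\subset X$ with
$\mu_1(Q+C)=1$.

\begin{Th}\label{main}
Let $X$ be an m.l.c.s.\ and $D\subset X$ a convex set. Consider a field carried by
$D^{\Z^d}$ which satisfies \textup{\textsf{(AD)}} and \textup{\textsf{(LC)}}.
\begin{enumerate}
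\item[\textup{(i)}] We have $s=\overline s$. If $K\in\cF$ and $K\cap D$ is
relatively compact, then
\[
\limsup_{n\to\infty}\frac1{n^d}\log\mu_n(K)
\le\sup_{\overline{K\cap D}}s\le\sup_{\overline K}s.
\]
Both $(\mu_n)_{n\ge1}$ and $(\mu_n|_D)_{n\ge1}$ satisfy a weak LDP.
\item[\textup{(ii)}] For every $\lambda\in X^*$, the upper limit defining
$p(\lambda)$ is a limit in $(-\infty,+\infty]$, and
$p(\lambda)-s(x)\ge\lambda(x)$ for all $x\in X$.
\item[\textup{(iii)}] If \textup{\textsf{(LCT)}} holds, or more generally if
\textup{\textsf{(SEP)}} holds, then $s=-p^*$, that is,
\[
\forall x\in X\qquad s(x)=\inf_{\lambda\in X^*}\big(p(\lambda)-\lambda(x)\big).
\]
\end{enumerate}
\end{Th}

We obtain the assertions about the entropy from a statement about a single
seminorm.

\begin{Th}\label{one}
Consider a field with values in an m.l.c.s.\ $X$ which satisfies
\textup{\textsf{(AD)}} and \textup{\textsf{(LC)}}. For $x\in X$ and $C\in\cC_0$,
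the limit
\[
\phi_C(x)=\lim_{n\to\infty}\frac1{n^d}\log\int e^{-n^d\|y-x\|_C}\,d\mu_n(y)
\]
exists and is finite. If \textup{\textsf{(SEP)}} holds, then
\begin{equation}\label{minimum}
\phi_C(x)=\min\big\{p(\lambda)-\lambda(x)\,;\ \lambda\in X^*,\
|\lambda|\le\|\cdot\|_C\big\}.
\end{equation}
\end{Th}

\subsection{Examples}

Condition \textsf{(SEP)} is automatic when $X$ is separable for each seminorm
$\|\cdot\|_C$, as in the i.i.d.\ setting of \cite{Pet11a} and
\cite[Section 4.2]{Pet19}. This covers separable normed spaces and all weak
topologies.

It is strictly weaker than \textsf{(LCT)}, even for $X=D=\R$ and $d=1$. Take
$\sigma(z)=\xi_z\min(W_z,W_{z+1})$, where the $\xi_z$ are uniform on $\{0,1\}$, the
$W_z$ are standard exponential, and all are independent. Then \textsf{(AD)} holds
with $g=1$ and $c=0$, and \textsf{(LC)} holds with $\alpha=1/2$. For any $r>0$,
given that $\sigma(-1)>r$ and $\sigma(1)>r$, the event $\sigma(0)>r$ has
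probability $1/2$. Thus \textsf{(LCT)} fails.

\section{Consequences of the hypotheses}\label{hyp}

In Sections \ref{hyp} and \ref{proofs}, the field satisfies \textsf{(AD)} and
\textsf{(LC)} and is carried by $D^{\Z^d}$, with $D$ convex. Given $x\in X$ and
$C\in\cC_0$, we write $\|\cdot\|=\|\cdot\|_C$, we take $t$ and $\alpha$ from
\textsf{(LC)}, and we set
\[
Y_\Lambda=|\Lambda|(\mm_\Lambda-x)=\sum_{z\in\Lambda}(\sigma(z)-x),
\qquad Y_n=Y_{\Lambda(n)}.
\]
The vector $Y_\Lambda$ is $\cF_\Lambda$-measurable. Its law depends only on the
side $m$ of $\Lambda$ and is denoted by $\nu_m$.

\subsection{A partition with blocks of several sizes}\label{partition}

Put $L(m)=m+2\lceil g(m)\rceil$, so that $L(m)\sim m$. Fix positive integers
$m_1,\dots,m_k$, not necessarily distinct, and let
\[
V=\sum_{i=1}^kL(m_i)^d,\qquad \nu=\nu_{m_1}\otimes\dots\otimes\nu_{m_k}.
\]
For large $n$, cut $k$ disjoint slabs out of $\Lambda(n)$ along the first
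coordinate, the $i$-th one of thickness $T_i=\lfloor nL(m_i)^d/V\rfloor$. This slab
contains
\[
\lfloor T_i/L(m_i)\rfloor\,\lfloor n/L(m_i)\rfloor^{d-1}\sim n^d/V
\qquad(n\to\infty)
\]
disjoint boxes of side $L(m_i)$. Let $q\sim n^d/V$ be the least of these $k$
numbers, and keep $q$ boxes in each slab. The \emph{block} $\Lambda_{ij}$ is the
box of side $m_i$ concentric with the $j$-th box of the $i$-th slab. Its distance
to every other block exceeds $g(m_i)$.

Let $R$ be the set of sites of $\Lambda(n)$ outside the blocks, so that
$|R|=n^d-q\sum_im_i^d$, and put
\[
E=\{\forall z\in R\quad\|\sigma(z)\|<t\},\qquad
Z_j=(Y_{\Lambda_{1j}},\dots,Y_{\Lambda_{kj}})\in X^k.
\]

\begin{Pro}\label{product}
For every $\cF^{\otimes kq}$-measurable function $\Psi\ge0$,
\[
\EE\big(1_E\,\Psi(Z_1,\dots,Z_q)\big)\ge
\alpha^{|R|}\,e^{-q\sum_ic(m_i)}\int\Psi\,d\nu^{\otimes q}.
\]
\end{Pro}

\begin{dem}
When $\Psi$ is the indicator of a product of $kq$ measurable sets, apply
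\textsf{(LC)} to the sites of $R$ one after another, and then \textsf{(AD)} to the
blocks one after another. Both sides define finite measures on $X^{kq}$. The
inequality therefore passes to the algebra of finite disjoint unions of such
products, then to $\cF^{\otimes kq}$ by the monotone class theorem, and finally to
nonnegative functions.
\end{dem}

\subsection{Local convex tightness and separability}

\begin{Pro}\label{sep}
Condition \textup{\textsf{(LCT)}} implies \textup{\textsf{(SEP)}}. Under
\textup{\textsf{(SEP)}}, there are countably many points $v_i\in X$ and disjoint
measurable sets $A_i\subset v_i+C$ such that $\sum_i\nu_m(A_i)=1$ for every
$m\ge1$.
\end{Pro}

\begin{dem}
Assume \textsf{(LCT)}. For each $j\ge1$, the relatively compact set $K(1/j)\cap D$
lies in $Q_j+C$ for some finite $Q_j$. By \eqref{null},
$\mu_1(Q_j+C)\ge\mu_1(K(1/j))\ge1-1/j$. So \textsf{(SEP)} holds with
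$Q=\bigcup_jQ_j$.

Now apply \textsf{(SEP)} to $m^{-d}C$. Almost surely, each of the $m^d$ terms of
$Y_m$ is at distance less than $m^{-d}$ from a fixed countable set. Hence $Y_m$
lies almost surely in a countable union of translates of $C$. List these
translates, for all $m$, as $v_1+C,v_2+C,\dots$, and let
$A_i=(v_i+C)\setminus\bigcup_{j<i}(v_j+C)$.
\end{dem}

\section{Proof of the main results}\label{proofs}

\subsection{Entropy}

Call a measurable function $F:X\to\R$ \emph{admissible} if $F\ge-\|\cdot\|$ and
$F(y+y')\ge F(y)+F(y')$ for all $y,y'$. The two examples we need are $-\|\cdot\|$
and the linear forms $\lambda$ with $|\lambda|\le\|\cdot\|$. Put
\[
P(F)=\liminf_{n\to\infty}\frac1{n^d}\log\EE\,e^{F(Y_n)},
\]
and define
\[
\kappa=t+\|x\|-\log\alpha,\qquad
\delta(m)=c(m)+\kappa\big(L(m)^d-m^d\big)=o(m^d).
\]
The next lemma bounds the expectation of $e^F$ at a sum of independent blocks. We
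state it for a measurable minorant $H$ because addition need not be measurable.

\begin{Le}[subadditive lemma]\label{sub}
Let $F$ be admissible and let $m_1,\dots,m_k\ge1$. If $H$ is
$\cF^{\otimes k}$-measurable and
$0\le H(y_1,\dots,y_k)\le e^{F(y_1+\dots+y_k)}$ on $X^k$, then
\[
\log\int H\,d(\nu_{m_1}\otimes\dots\otimes\nu_{m_k})
\le\sum_{i=1}^k\big(L(m_i)^dP(F)+\delta(m_i)\big).
\]
\end{Le}

\begin{dem}
With the partition of Section \ref{partition},
\[
Y_n=\sum_{j=1}^q\big(Y_{\Lambda_{1j}}+\dots+Y_{\Lambda_{kj}}\big)
+\sum_{z\in R}(\sigma(z)-x).
\]
Since $F$ is admissible, it follows that
\[
e^{F(Y_n)}\ge e^{-(t+\|x\|)|R|}\,1_E\prod_{j=1}^qH(Z_j).
\]
Take expectations and apply Proposition \ref{product}:
\[
\frac1q\log\EE\,e^{F(Y_n)}\ge
\log\int H\,d\nu-\sum_{i=1}^kc(m_i)-\kappa\,\frac{|R|}q.
\]
As $n\to\infty$, we have $n^d/q\to V$ and $|R|/q\to\sum_i(L(m_i)^d-m_i^d)$. So the
left side has lower limit $V P(F)$, and the right side tends to
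$\log\int H\,d\nu-\sum_i\delta(m_i)$.
\end{dem}

\begin{Cor}\label{limit}
If $F$ is admissible, then $P(F)>-\infty$ and the lower limit defining $P(F)$ is a
limit. In particular, $\phi_C(x)=P(-\|\cdot\|)$ exists in $(-\infty,0]$.
\end{Cor}

\begin{dem}
For $k=1$ and $H=e^F$, the lemma gives
\[
-\infty<\log\EE\,e^{F(Y_m)}\le L(m)^dP(F)+\delta(m).
\]
Divide by $m^d$ and take the upper limit in $m$.
\end{dem}

\begin{Pro}\label{entropy}
We have $s=\overline s=\inf_{C\in\cC_0}\phi_C$.
\end{Pro}

\begin{dem}
For $r>0$, splitting according to whether $\|Y_n\|_C<rn^d$, we get
\[
e^{-rn^d}\mu_n(x+rC)\le\EE\,e^{-\|Y_n\|_C}\le\mu_n(x+rC)+e^{-rn^d}.
\]
The first inequality gives $\overline s(x)\le\phi_C(x)+r$ for all $r$ and $C$, so
$\overline s\le\inf_C\phi_C$. The second, applied to $C/r$, gives
\[
\phi_{C/r}(x)\le
\max\Big(\liminf_{n\to\infty}\frac1{n^d}\log\mu_n(x+C),\,-r\Big).
\]
The infimum of the right side over $r$ and $C$ is $s(x)$. Thus
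$\inf_C\phi_C\le s\le\overline s$.
\end{dem}

\begin{dem}[Proof of Theorem \ref{main} (i)]
This is the usual covering argument. Let $a>\sup_{\overline{K\cap D}}s$. Since
$s=\overline s$, each point of the compact set $\overline{K\cap D}$ has a
measurable open neighbourhood $U$ with $\mu_n(U)\le e^{an^d}$ for large $n$.
Finitely many of them, say $N$, cover $K\cap D$. By \eqref{null},
$\mu_n(K)\le Ne^{an^d}$ for large $n$. This proves the upper bound, and hence the
weak LDP for $(\mu_n)$.

The entropy of $(\mu_n|_D)$ is $s|_D$, because
$\mu_n|_D((x+C)\cap D)=\mu_n(x+C)$. If the closure of $K\cap D$ in $D$ is compact,
it is closed in $X$ and so equals $\overline{K\cap D}$. The same upper bound thus
gives the weak LDP for $(\mu_n|_D)$.
\end{dem}

\subsection{Pressure}

\begin{dem}[Proof of Theorem \ref{main} (ii)]
Let $\lambda\in X^*$ and take any $C\in\cC_0$ with $|\lambda|\le\|\cdot\|_C$.
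Corollary \ref{limit}, for $F=\lambda$ and $x=0$, shows that $p(\lambda)$ is a
limit in $(-\infty,+\infty]$. For arbitrary $x$, Proposition \ref{entropy} and the
inequality $-\|\cdot\|_C\le\lambda$ give
\begin{equation}\label{easy}
s(x)\le\phi_C(x)\le P(\lambda)=p(\lambda)-\lambda(x),
\end{equation}
as required.
\end{dem}

\subsection{Pressure and entropy}

It remains to find a linear form for which the second inequality in \eqref{easy}
is an equality. We use an \emph{invariant mean} on the additive group $X$: a
linear functional $M$ on the space of all bounded functions $u:X\to\R$ such that
\[
\inf u\le M(u)\le\sup u
\qquad\text{and}\qquad
\forall v\in X\quad M\big(u(\cdot+v)\big)=M(u).
\]
Its construction is recalled in Section \ref{appendix}.

\begin{Le}[from a Green function to a linear form]\label{green}
Let $(v_a,w_a)_{a\in I}$ be a countable family of points $v_a\in X$ and weights
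$w_a\ge0$. For $y\in X$, define
\[
h(y)=e^{-\|y\|}+\sum_{k\ge1}\ \sum_{a_1,\dots,a_k\in I}
w_{a_1}\cdots w_{a_k}\,e^{-\|y+v_{a_1}+\dots+v_{a_k}\|}.
\]
If $h(0)<\infty$, there is a linear form $\lambda$ on $X$ such that
\[
|\lambda|\le\|\cdot\|\qquad\text{and}\qquad
\sum_{a\in I}w_a\,e^{\lambda(v_a)}\le1.
\]
\end{Le}

\begin{dem}
The triangle inequality gives $h(y+v)\le e^{\|v\|}h(y)$ for all $y,v$. Hence
$0<h<\infty$ everywhere, and the function
\[
u_v(y)=\log h(y+v)-\log h(y)
\]
satisfies $|u_v|\le\|v\|$. Set $\lambda(v)=M(u_v)$, so that
$|\lambda(v)|\le\|v\|$. Since $u_{v+v'}=u_v(\cdot+v')+u_{v'}$ and $M$ is invariant,
$\lambda$ is additive. For each $v$, the map $r\in\R\mapsto\lambda(rv)$ is additive
and continuous, so $\lambda$ is linear.

Separating the index $a_1$ in the series gives
$h(y)=e^{-\|y\|}+\sum_aw_a\,h(y+v_a)$. Dividing by $h(y)$, we find
\[
\forall y\in X\qquad\sum_{a\in I}w_a\,e^{u_{v_a}(y)}\le1.
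\]
Applying $M$ to $e^{u_v}\ge e^{\lambda(v)}(1+u_v-\lambda(v))$ yields Jensen's
inequality $M(e^{u_v})\ge e^{\lambda(v)}$. Thus, for every finite $I'\subset I$,
\[
\sum_{a\in I'}w_a\,e^{\lambda(v_a)}
\le M\Big(\sum_{a\in I'}w_a\,e^{u_{v_a}}\Big)\le1,
\]
and we take the supremum over $I'$.
\end{dem}

\begin{dem}[Proof of Theorem \ref{one}]
By Corollary \ref{limit}, only \eqref{minimum} is left to prove. Assume
\textsf{(SEP)}, take $v_i$ and $A_i$ from Proposition \ref{sep}, and put
\[
b(m)=L(m)^d\phi_C(x)+\delta(m)+1=m^d\phi_C(x)+o(m^d).
\]
Let $H$ be equal to $e^{-\|v_{i_1}+\dots+v_{i_k}\|-k}$ on each product
$A_{i_1}\times\dots\times A_{i_k}$, and to $0$ elsewhere. It is measurable, and
$H(y_1,\dots,y_k)\le e^{-\|y_1+\dots+y_k\|}$ because $A_i\subset v_i+C$. Lemma
\ref{sub}, for $F=-\|\cdot\|$, gives, for all $m_1,\dots,m_k$,
\begin{equation}\label{words}
\sum_{i_1,\dots,i_k}\nu_{m_1}(A_{i_1})\cdots\nu_{m_k}(A_{i_k})\,
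e^{-\|v_{i_1}+\dots+v_{i_k}\|}\le e^{b(m_1)+\dots+b(m_k)}.
\end{equation}
To each pair $(m,i)$, attach the point $v_i$ and the weight
\[
w_{m,i}=\frac{e^{-b(m)}}{2m^2}\,\nu_m(A_i).
\]
By \eqref{words}, the Green function of this family satisfies
\[
h(0)\le\sum_{k\ge0}\Big(\sum_{m\ge1}\frac1{2m^2}\Big)^k
=\sum_{k\ge0}\Big(\frac{\pi^2}{12}\Big)^k<\infty.
\]
Let $\lambda$ be given by Lemma \ref{green}. Then $|\lambda|\le\|\cdot\|$, so
$\lambda\in X^*$ and $\lambda\le\lambda(v_i)+1$ on $A_i$. For every $m$,
\[
\EE\,e^{\lambda(Y_m)}\le\sum_i\nu_m(A_i)\,e^{\lambda(v_i)+1}
=2m^2e^{b(m)+1}\sum_iw_{m,i}\,e^{\lambda(v_i)}\le2m^2e^{b(m)+1}.
\]
Take logarithms, divide by $m^d$ and let $m\to\infty$. We obtain
$p(\lambda)-\lambda(x)\le\phi_C(x)$, which together with \eqref{easy} proves
\eqref{minimum}.
\end{dem}

\begin{dem}[Proof of Theorem \ref{main} (iii)]
By Proposition \ref{sep}, \textsf{(SEP)} holds in both cases. Take the infimum over
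$C\in\cC_0$ in \eqref{minimum}. The left side becomes $s(x)$ by Proposition
\ref{entropy}. The right side becomes $-p^*(x)$, since every $\lambda\in X^*$ is
dominated by some $\|\cdot\|_C$.
\end{dem}

\textbf{Remark:} Mixing the block sizes costs a factor $2m^2$, which disappears on
the scale $m^d$. In return, the same $\lambda$ serves for every $m$. This is why we
never have to exchange the limit in $m$ with the infimum in $\lambda$, the step
for which \cite{Pet11b} uses Mosco's theorem.

\section{Appendix: invariant means}\label{appendix}

Every abelian group has an invariant mean. This is a classical result of Banach
and von Neumann (cf.\ \cite[Chapter 1]{Gre69}), and we include the standard proof.
We use the Hahn-Banach theorem in the following form: if $N$ is a sublinear
functional on a real vector space, every linear form on a subspace (possibly
$\{0\}$) which is bounded above by $N$ extends to a linear form on the whole space
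bounded above by $N$.

Let $\mathcal A$ be the set of finite convex combinations of translation
operators, acting on the bounded functions on $X$. These operators commute,
$\mathcal A$ is closed under composition, and $\inf u\le Au\le\sup u$ for
$A\in\mathcal A$. The functional
\[
N(u)=\inf_{A\in\mathcal A}\ \sup Au
\]
is finite and positively homogeneous. It is subadditive because
\[
\sup AB(u+u')\le\sup BAu+\sup ABu'\le\sup Au+\sup Bu'.
\]
Choose a linear form $M\le N$. Applying $M(u)\le\sup u$ to $u$ and to $-u$ gives
$\inf u\le M(u)\le\sup u$. Finally, let $u'=\pm(u(\cdot+v)-u)$, and let $A$ be the
average of the translations by $0,v,\dots,(k-1)v$. The sum telescopes, so
$M(u')\le\sup Au'\le2\sup|u|/k$ for every $k$. Hence $M(u')\le0$ for both signs,
and $M$ is invariant.\qed

\section{Complements}

\subsection{Projective limits}

Since the proof handles the seminorms separately, the decoupling parameters may
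depend on the seminorm. This gives an extension to projective limits, to be
compared with \cite[Th\'eor\`eme 3.2.3]{CP11b}, without the linear
Dawson-G\"artner theorem of \cite{Pet19}.

\begin{Cor}
Let $X$ be an m.l.c.s.\ and let $f_i:X\to X_i$, $i\in J$, be measurable linear maps
into m.l.c.s.\ with families of balls $\cC_{0,i}$. Suppose that each $C\in\cC_0$ is
of the form $f_i^{-1}(C')$, with $i\in J$ and $C'\in\cC_{0,i}$. Consider a field
carried by $D^{\Z^d}$, with $D\subset X$ convex, such that each image field
$(f_i(\sigma(z)))_{z\in\Z^d}$ satisfies \textup{\textsf{(AD)}} and
\textup{\textsf{(LC)}}. Then assertions \textup{(i)} and \textup{(ii)} of Theorem
\ref{main} hold. If each image field also satisfies \textup{\textsf{(LCT)}} on
$f_i(D)$, or \textup{\textsf{(SEP)}}, then $s=-p^*$.
\end{Cor}

\begin{dem}
The $i$-th image field is carried by $f_i(D)^{\Z^d}$, and its empirical means are
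the $f_i(\mm_\Lambda)$. If $C=f_i^{-1}(C')$, then
$\|\cdot\|_C=\|f_i(\cdot)\|_{C'}$. By the Hahn-Banach theorem, the linear forms with
$|\lambda|\le\|\cdot\|_C$ are exactly the forms $\lambda'\circ f_i$ with
$|\lambda'|\le\|\cdot\|_{C'}$. The sequences defining $\phi_C(x)$ and $p(\lambda)$
are therefore those of the image field, for $C'$, $f_i(x)$ and $\lambda'$. So both
limits exist and exceed $-\infty$, and \eqref{minimum} holds under the additional
assumption. Proposition \ref{entropy} and the proofs of (i), (ii) and (iii) use
\textsf{(AD)}, \textsf{(LC)} and \textsf{(SEP)} only through these facts.
\end{dem}

\end{document}
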